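# One Power of ε per Task: Deterministic Implicit Meta-Learning without Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit MAML finds an $\epsilon$-stationary point of a smooth meta-objective with $O(\sqrt\kappa\,\epsilon^{-2}\log(\kappa\rho/\epsilon))$ gradient and Hessian-vector evaluations per task. Here $\kappa$ is the inner condition number and $\rho$ is the Lipschitz constant of the inner Hessians. Since $\rho$ appears only in a logarithm, one might expect to drop the Lipschitz Hessian assumption at little cost. For deterministic algorithms in unrestricted dimension, we show that this is true for one task and false for two or more.

Fix $M\ge2$ tasks and $\kappa\ge16$. Suppose the training losses are convex and the averaged meta-objective is smooth, with no smoothness bound on its individual summands. For small $\epsilon$ and all $\rho\ge\epsilon^{-6}$, the optimal number of queries is

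$$\Theta\big(\epsilon^{-2}\min\{\log\rho,\ \epsilon^{-(M-1)}\}\big).$$

In this range, the implicit MAML bound is therefore optimal, including its logarithm, up to $\rho=\exp(\epsilon^{-(M-1)})$. With no bound on $\rho$, the complexity is $\Theta(\epsilon^{-(M+1)})$. The upper bound uses only gradients. The lower bound allows derivatives of every order and holds for linear test losses.

## 1 Introduction

Optimization-based meta-learning seeks parameters from which each of many tasks can be learned quickly. In the formulation of Rajeswaran, Finn, Kakade and Levine [1], each task minimizes its training loss plus a proximal term centered at the meta-parameters. Their implicit MAML (iMAML) algorithm computes the meta-gradient from the curvature of the training loss at an approximate inner solution.

This curvature must be close to the curvature at the exact solution. The analysis in [1] ensures this by assuming $\rho$-Lipschitz Hessians and solving the inner problem to accuracy about $\epsilon/\rho$. Its convergence guarantee, Corollary 1, assumes separately that the meta-objective is smooth. The only remaining trace of $\rho$ is a logarithmic factor at every outer step. We ask how far this guarantee can be improved. Can warm starts remove the logarithm? Can another algorithm dispense with $\rho$?

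Our main contribution is a lower bound that answers both questions for deterministic algorithms, together with an algorithm that matches it. Consider a fixed number $M\ge2$ of convex tasks, a fixed $\kappa\ge16$, and unrestricted dimension.

First, for $\epsilon^{-6}\le\rho\le\exp(\epsilon^{1-M})$, the factor $\log\rho$ must multiply $\epsilon^{-2}$. Warm starts, unlimited memory and higher derivatives do not remove it.

Second, $\rho$ can be eliminated, but the cost is then exactly of order $\epsilon^{-(M+1)}$. Two tasks cost $\epsilon^{-3}$ and three tasks cost $\epsilon^{-4}$, although gradient descent would need only $O(\epsilon^{-2})$ exact meta-gradients.

Both bounds come from one observation. The Jacobian of a proximal map is symmetric, so the averaged meta-gradient is, locally, a divergence in $M$ variables. An algorithm can compute it as a flux through an $(M-1)$-dimensional surface. An adversary can route this flux around the queried points without changing the meta-objective.

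## 2 Problem Formulation and Notations

### 2.1 The Bi-Level Problem

Task $i\in\{1,\dots,M\}$ has a training loss $\hat{\mathcal L}_i$ and a test loss $\mathcal L_i$ on $\mathbb R^d$. With regularization strength $\lambda=1$, the problem of [1] is to minimize

$$F(\theta)=\frac1M\sum_{i=1}^M\mathcal L_i(\phi_i(\theta)),\qquad \phi_i(\theta)=\arg\min_\phi\ \hat{\mathcal L}_i(\phi)+\tfrac12\|\phi-\theta\|^2 .$$

**Assumption 1** (Regularity conditions).

1. Each $\mathcal L_i$ is $1$-Lipschitz and $1$-smooth.
2. Each $\hat{\mathcal L}_i$ is $C^2$, with $0\preceq\nabla^2\hat{\mathcal L}_i\preceq(\kappa-1)I$.
3. Each $\nabla^2\hat{\mathcal L}_i$ is $\rho$-Lipschitz. The value $\rho=\infty$ imposes no condition.
4. $F$ is $1$-smooth, $F(0)-\inf F\le1$, and $\|\phi_i(0)\|\le1$ for all $i$.

These are the hypotheses of [1, Corollary 1] for convex training losses, with the other constants set to one. We bound $\phi_i$ only at the origin, because $\phi_i$ is onto and cannot be bounded globally. By [1, Lemma 1],

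$$J_i(\theta):=\frac{d\phi_i}{d\theta}=\big(I+\nabla^2\hat{\mathcal L}_i(\phi_i(\theta))\big)^{-1},\qquad \nabla F(\theta)=\frac1M\sum_iJ_i(\theta)\,\nabla\mathcal L_i(\phi_i(\theta)). \tag{1}$$

In particular, $J_i$ is symmetric, $\phi_i$ is $1$-Lipschitz, and $J_i$ is $\rho$-Lipschitz.

### 2.2 Queries and Complexity

A query $(i,\phi)$ returns the germs of $\hat{\mathcal L}_i$ and $\mathcal L_i$ at $\phi$. That is, the oracle may reveal anything, provided that losses agreeing near $\phi$ give the same answer. This covers gradients, Hessian-vector products and all higher derivatives.

Let $Q_M(\epsilon,\kappa,\rho)$ be the least number of queries with which a deterministic algorithm can output $\theta$ with $\|\nabla F(\theta)\|\le\epsilon$, for every $d$ and every instance of Assumption 1. Throughout, $c$ and $C$ are positive constants that depend only on $M$ and may change between occurrences.

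## 3 The Complexity of Implicit Meta-Learning

### 3.1 Meta-Gradient Computation by Flux

Let $v_i$ be the test gradient of task $i$. By (1), the task's meta-gradient is the derivative of $\phi_i$ in direction $v_i$. A finite difference gives the average of $J_iv_i$ along a segment in that direction.

These segments differ between tasks, while smoothness of $F$ controls the sum in (1) only when all tasks are evaluated at the same point. We therefore average every task over the same cube.

> **Algorithm 1: Flux Meta-Gradient**
>
> **Input:** $\theta$, side length $r$, grid size $n$, inner accuracy $\delta\le r$.
>
> 1. For each $i$, compute $\tilde\phi_i$ within $\delta$ of $\phi_i(\theta)$, and set $v_i=\nabla\mathcal L_i(\tilde\phi_i)$.
> 2. For $z\in[0,1]^M$, write $\theta(z)=\theta+r\sum_jz_jv_j$.
> 3. For each $i$ and $s\in\{0,1\}$, split the face $\{z_i=s\}$ into $n^{M-1}$ equal cubical cells. Compute $\phi_i(\theta(z))$ to accuracy $\delta$ at each cell center, and let $\bar\phi_{i,s}$ be the average.
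> 4. **Return** $g=\frac1{Mr}\sum_i(\bar\phi_{i,1}-\bar\phi_{i,0})$.

**Lemma 1** (Flux accuracy). *Under Assumption 1,*

$$\|g-\nabla F(\theta)\|\le(2M+1)r+M/n+2\delta/r .$$

*If $n=1$, the error is also at most $(M\rho+1)r+2\delta/r$.*

The first bound involves neither $\rho$ nor $d$.

### 3.2 Theory

Gradient descent with Algorithm 1 gives the following guarantee. All proofs are in the appendices.

**Theorem 1** (Upper bound). *For $M\ge1$, $\kappa\ge2$, $1\le\rho\le\infty$ and $\epsilon\le1/2$,*

$$Q_M(\epsilon,\kappa,\rho)\le C\,\frac{\sqrt\kappa}{\epsilon^2}\,\min\Big\{\log\frac{\kappa\rho}\epsilon,\ \ \log\frac\kappa\epsilon+\epsilon^{1-M}\log\kappa\Big\}.$$

*The algorithm uses only gradients and stores $O(M)$ vectors. A randomized variant achieves $\mathbb E\|\nabla F(\theta)\|^2\le\epsilon^2$ with $C\sqrt\kappa\,\epsilon^{-4M/(M+1)}\log(\kappa/\epsilon)$ queries, even for $\rho=\infty$.*

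The first term of the minimum recovers the bound of [1]. Our main theorem is the converse.

**Theorem 2** (Lower bound). *For each $M\ge2$ there is $\epsilon_0>0$ such that, whenever $\epsilon\le\epsilon_0$, $16\le\kappa\le\epsilon^{-1/2}$ and $\epsilon^{-6}\le\rho\le\infty$,*

$$Q_M(\epsilon,\kappa,\rho)\ge\frac c{\epsilon^2}\,\min\big\{\sqrt\kappa\log\rho,\ (\kappa\epsilon)^{1-M}\big\}.$$

*The hard instances have $C^\infty$ training losses and linear test losses. Their dimension is at most $C$ times the stated bound.*

In the range of Theorem 2 we have $\log(\kappa\rho/\epsilon)\le2\log\rho$, so the two theorems combine as follows.

**Corollary 1** (Tight complexity). *Suppose the conditions of Theorem 2 hold.*

1. *If $\sqrt\kappa\log\rho\le(\kappa\epsilon)^{1-M}$, then $Q_M=\Theta(\sqrt\kappa\,\epsilon^{-2}\log\rho)$, with constants depending only on $M$.*
2. *In all cases $Q_M=\Theta(\epsilon^{-2}\min\{\log\rho,\epsilon^{1-M}\})$, with constants depending only on $M$ and $\kappa$.*

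**Table 1.** Deterministic query complexity for fixed $M\ge2$, fixed $\kappa\ge16$ and small $\epsilon$.

| Hessian constant | iMAML guarantee [1] | Optimal complexity (this work) |
|---|---|---|
| $\epsilon^{-6}\le\rho\le\exp(\epsilon^{1-M})$ | $O(\epsilon^{-2}\log\rho)$ | $\Theta(\epsilon^{-2}\log\rho)$ |
| $\exp(\epsilon^{1-M})<\rho<\infty$ | $O(\epsilon^{-2}\log\rho)$ | $\Theta(\epsilon^{-(M+1)})$ |
| $\rho=\infty$ | none | $\Theta(\epsilon^{-(M+1)})$ |

## 4 The Hard Instance and Discussion

We design the solution maps directly, as gradients $\phi_i=\nabla P_i$ of strongly convex potentials, and take $\mathcal L_i(\phi)=\langle e_i,\phi\rangle$. Writing $z$ for the first $M$ coordinates of $\theta$, we get

$$F=\frac1M\sum_i\partial_{z_i}P_i=\frac1M\operatorname{div}_z(P_1,\dots,P_M). \tag{2}$$

Adding a divergence-free field to $(P_1,\dots,P_M)$ thus changes the oracle's answers but leaves $F$ unchanged. We make $F$ a standard chain of about $\epsilon^{-2}$ links, and use this freedom to hide each link for $N$ queries. Two constraints limit $N$.

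**Routing the flux.** A link carries flux of order $\epsilon$. We show that it can be routed around any $N$ points at a curvature cost of order $\epsilon N^{1/(M-1)}$. Bounded curvature therefore allows $N\approx\epsilon^{1-M}$.

**Separating the tasks.** A query $(i,\phi)$ reveals $P_i$ near the point $\theta=\phi+\nabla\hat{\mathcal L}_i(\phi)$. If these points coincided for all tasks, (1) would reveal $\nabla F$. We add a convex chain that keeps the points of different tasks apart, by $e^{-O(N/\sqrt\kappa)}$ times a polynomial factor. Near the points of one task we then erase the link from that task and compensate in another. The resulting third derivatives allow $N\approx\sqrt\kappa\log\rho$.

Some restrictions in Theorem 2 are necessary.

- For $M=1$, Theorem 1 removes $\rho$ at only logarithmic cost. The same holds if each $\mathcal L_i\circ\phi_i$ is $1$-smooth, since the one-task estimator can then be applied to each task. The lower bound needs cancellation between tasks, which [1, Corollary 1] permits.
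- For $\rho=O(1)$ and fixed $\kappa$, warm starts give $O(\epsilon^{-2})$ queries [2, 3]. So $\rho$ must grow with $1/\epsilon$, although we have not optimized the exponent $6$.
- Since $4M/(M+1)<M+1$ for $M\ge2$, randomization strictly improves the exponent when $\rho=\infty$.

## 5 Related Work

The closest work is [1]. Chayti and Jaggi [4] study the same objective and estimate each task's meta-gradient by a finite difference of inner solutions, assuming Lipschitz Hessians. Algorithm 1 with $n=1$ is essentially their estimator. Averaging over a common cube is what removes that assumption.

Carmon, Duchi, Hinder and Sidford [5] proved the $\Omega(\epsilon^{-2})$ lower bound for smooth nonconvex minimization. For general nonconvex–strongly-convex bi-level problems, Chen, Ji and Zhang [6] prove $\Omega(\kappa^{5/2}\epsilon^{-2})$, in a normalization where the smoothness of $F$ grows with $\kappa$. Their inner problems are quadratic, so their bound cannot detect $\rho$. To our knowledge, no earlier lower bound for exact local oracles exceeds order $\epsilon^{-2}$ when the inner condition number and the smoothness of $F$ are fixed. Jordan et al. [7] separate deterministic from randomized algorithms for nonsmooth objectives. Our objective is smooth.

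Our proof borrows several tools. The outer chain and the resisting oracle are from [5], and convex chains are nested inside a nonconvex one in [6]. Our inner chain is Nesterov's [8], flattened near zero as in Arjevani and Shamir [9]. Solving a weighted divergence equation by duality with a Poincaré-type inequality follows Durán, Muschietti, Russ and Tchamitchian [10]. Our smoothing step is de Rham's regularization of closed forms with a variable radius, as used by Christiansen and Winther [11].

## 6 Conclusion

For fixed $M\ge2$ and $\kappa\ge16$, and for $\rho\ge\epsilon^{-6}$, we determined the dimension-free deterministic complexity of proximal meta-learning up to constants. The iMAML bound is optimal until $\rho$ is exponentially large. Beyond that point, each task costs one power of $\epsilon$. Two questions remain open.

**Randomized algorithms.** We prove no randomized lower bound, and do not know whether the exponent $4M/(M+1)$ is optimal.

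**Other parameters.** Our bounds do not match in $\kappa$ when $\rho=\infty$, and we have not tracked the dependence of the constants on $M$.

## Appendix A: Preliminaries

We write $|D^jg|$ for the operator norm of the $j$-th derivative of $g$. We use four known facts.

**Fact 1** (Accelerated gradient descent [8]). For a $1$-strongly convex, $\kappa$-smooth function, a point within $R\ge\delta$ of the minimizer can be improved to one within $\delta$ using $O(\sqrt\kappa\log(2\kappa R/\delta))$ gradients.

**Fact 2** (Nonconvex chain [5, Lemmas 1–3]). Let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. Both are smooth, with bounded derivatives of every order. On $\mathbb R^T$, define

$$f(x)=-\Phi(x_1)+\sum_{k=2}^T\big[\Psi(-x_{k-1})\Phi(-x_k)-\Psi(x_{k-1})\Phi(x_k)\big].$$

Then $|f|\le12T$ and $\|\nabla f\|\le23\sqrt T$, and $|D^2f|$ and $|D^3f|$ are bounded by absolute constants. Moreover, $\|\nabla f(x)\|>1$ whenever $x_T=0$.

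Since $\Phi-\Phi(0)$ is odd, for $k\ge2$ and $|x_k|\le1/2$ we have

$$f(x_1,\dots,x_k,0,\dots,0)-f(x_1,\dots,x_{k-1},0,\dots,0)=x_k\,q(x_{k-1},x_k), \tag{3}$$

where $q(s,t)=-\Psi(|s|)\int_0^1\Phi'(ut)\,du$. The function $q$ is smooth and bounded, has bounded derivatives, and vanishes for $|s|\le1/2$.

**Fact 3** (Loomis–Whitney [12]). Let $\mathrm{pr}_i$ delete coordinate $i$. Every open $\Omega\subset\mathbb R^M$ satisfies $|\Omega|^{M-1}\le\prod_i|\mathrm{pr}_i\Omega|$.

**Fact 4** (Regularized distance [13, Ch. VI, Theorem 2]). For nonempty closed $E\subset\mathbb R^n$, there is a smooth function $\sigma$ on $\mathbb R^n\setminus E$, comparable to $\operatorname{dist}(\cdot,E)$, with $|D^j\sigma|\le C_j\sigma^{1-j}$. The constants depend only on $n$ and $j$.

## Appendix B: Proofs of the Upper Bounds

**Proof of Lemma 1.** We have $\|v_j\|\le1$, so $\|\theta(z)-\theta\|\le Mr$ and $\|v_i-\nabla\mathcal L_i(\phi_i(\theta(z)))\|\le(M+1)r$. By (1) and smoothness of $F$, every $z\in[0,1]^M$ satisfies

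$$\Big\|\nabla F(\theta)-\frac1M\sum_iJ_i(\theta(z))v_i\Big\|\le(2M+1)r .$$

Now $J_i(\theta(z))v_i=r^{-1}\partial_{z_i}\phi_i(\theta(z))$. Integrating over the cube shows that $g$ would have error at most $(2M+1)r$ if the $\bar\phi_{i,s}$ were exact face averages. Each differs from the exact average by at most $Mr/(2n)+\delta$. This gives the first bound.

For $n=1$, the exact difference quotient of task $i$ is the average of $J_i(\theta(z))v_i$ along a segment. This is within $M\rho r$ of $J_i(\theta)v_i$, which is within $r$ of the task's meta-gradient. Inexact solves add $2\delta/r$. ∎

**Proof of Theorem 1.** By Lemma 1, each of the following choices gives $\|g-\nabla F\|\le\epsilon/4$:

- (A) $n=1$, $r=\epsilon/(8(M\rho+1))$ and $\delta=\epsilon r/16$, when $\rho<\infty$.
- (B) $n=\lceil8(M+2)/\epsilon\rceil$, $r=\epsilon/(8(2M+1))$ and $\delta=r/n$.

Start at $0$ and repeat $\theta\leftarrow\theta-g$ until $\|g\|\le3\epsilon/4$. At termination, $\|\nabla F\|\le\epsilon$. Smoothness gives

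$$F(\theta-g)\le F(\theta)-\tfrac12\|\nabla F(\theta)\|^2+\tfrac12\|g-\nabla F(\theta)\|^2. \tag{4}$$

Before termination $\|\nabla F\|>\epsilon/2$, so each step decreases $F$ by at least $3\epsilon^2/32$. There are thus at most $11\epsilon^{-2}$ steps, each of length at most $2$. All required inner solutions therefore have norm at most $C\epsilon^{-2}$.

Under (A), each step needs $3M$ solves. Started from $0$, each costs $C\sqrt\kappa\log(\kappa\rho/\epsilon)$ queries by Fact 1.

Under (B), the solves in line 1 and the first solve on each face cost $C\sqrt\kappa\log(\kappa/\epsilon)$ each. Visit the cells of a face in an order where consecutive cells are adjacent. Consecutive exact solutions differ by at most $r/n=\delta$. Started from the previous answer, each further solve costs $C\sqrt\kappa\log\kappa$. There are at most $2Mn^{M-1}$ such solves. This proves the deterministic bound.

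For the randomized variant, replace each cell center by an independent uniform point of its cell. With exact solves, each face average is then unbiased, with root-mean-square error at most $(Mr/n)\,n^{-(M-1)/2}$. Take $r=c\epsilon$, $\delta=c\epsilon r$ and $n=\lceil C\epsilon^{-2/(M+1)}\rceil$. Then $\mathbb E\|g-\nabla F\|^2\le\epsilon^2/4$, and always $\|g\|\le M+2$. By (4), a uniformly chosen iterate among the first $\lceil4\epsilon^{-2}\rceil$ has $\mathbb E\|\nabla F\|^2\le\epsilon^2$. There are at most $C\epsilon^{-2}n^{M-1}\le C\epsilon^{-4M/(M+1)}$ solves, each costing $C\sqrt\kappa\log(\kappa/\epsilon)$. ∎

## Appendix C: Routing Flux Around Finitely Many Points

From now on $M\ge2$. Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Define

$$b(z)=\zeta(\|z\|^2/2)\,z/M,\qquad z\in\mathbb R^M .$$

This field is supported in $(-2,2)^M$, and $\operatorname{div}b=1$ on the closed unit ball. We write $i'$ for the cyclic successor of $i$ in $\{1,\dots,M\}$.

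**Lemma 2** (Measurable routing). *Let $K\ge1$, and let $S\subset\mathbb R^M$ satisfy $1\le|S|\le K^{M-1}$. Put $\omega(z)=\min\{1,K\operatorname{dist}(z,S)\}$. There is a measurable field $X^0$, divergence-free as a distribution, with $\|X^0+b\|\le C\omega$.*

**Proof.** On $\mathbb R^{M-1}$, let $\omega_i=\min\{1,K\operatorname{dist}(\cdot,\mathrm{pr}_iS)\}$. Then $\omega\ge\omega_i\circ\mathrm{pr}_i$.

Let $E\subset(-2,2)^{M-1}$ be measurable. The cubes of side $K^{-1}(|E|/2)^{1/(M-1)}$ centered at the points of $\mathrm{pr}_iS$ have total volume at most $|E|/2$. Outside them, $\omega_i\ge c|E|^{1/(M-1)}$. Hence

$$\int_E\omega_i\ge c\,|E|^{M/(M-1)}.$$

For $\psi\in C_c^\infty(\mathbb R^M)$, let $\Omega_t=\{z\in(-2,2)^M:|\psi(z)|>t\}$. On each line parallel to $e_i$, the integral of $|\partial_i\psi|$ is at least the supremum of $|\psi|$. Therefore

$$\int\omega|\partial_i\psi|\ \ge\ \int_0^\infty\Big(\int_{\mathrm{pr}_i\Omega_t}\omega_i\Big)dt\ \ge\ c\int_0^\infty|\mathrm{pr}_i\Omega_t|^{M/(M-1)}dt .$$

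By Fact 3, $\sum_i|\mathrm{pr}_i\Omega_t|^{M/(M-1)}\ge|\Omega_t|$. Summing over $i$ gives $\int_{(-2,2)^M}|\psi|\le C\int\omega\|\nabla\psi\|$, and so

$$\Big|\int b\cdot\nabla\psi\Big|=\Big|\int\psi\operatorname{div}b\Big|\le C\int\omega\|\nabla\psi\| .$$

Thus $\omega\nabla\psi\mapsto\int b\cdot\nabla\psi$ is a well-defined functional of norm at most $C$ on a subspace of $L^1(\mathbb R^M;\mathbb R^M)$. By the Hahn–Banach theorem, it is represented by a field $G$ with $\|G\|_\infty\le C$. Take $X^0=\omega G-b$. ∎

**Lemma 3** (Smooth routing). *Let $K$ and $S$ be as in Lemma 2, let $\tau>0$, and put $\Delta(z,t)=\operatorname{dist}(z,S)+|t|+\tau$. There is a smooth $X:\mathbb R^M\times\mathbb R\to\mathbb R^M$ with $\operatorname{div}_zX=0$ and*

$$\|X\|\le C,\qquad\|X+b\|\le CK\Delta,\qquad|D^jX|\le CK\Delta^{1-j}\quad(1\le j\le4).$$

**Proof.** Apply Fact 4 to $S\times\{0\}\times\{0\}\subset\mathbb R^{M+2}$ and evaluate at $(z,t,\tau)$. This gives a smooth $\sigma(z,t)$, comparable to $\Delta$, with $|D^j\sigma|\le C\sigma^{1-j}$ for $j\le5$.

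Let $\mu$ be a smooth even probability density supported in the unit ball. For $r>0$, define the smooth functions

$$U(z,r)=\int X^0(z+ru)\,\mu(u)\,du,\qquad A_{ij}(z,r)=\int\big[u_jX^0_i(z+ru)-u_iX^0_j(z+ru)\big]\mu(u)\,du .$$

The matrix $A$ is antisymmetric. Since $\operatorname{div}X^0=0$,

$$\operatorname{div}_zU=0,\qquad\sum_i\partial_{z_i}A_{ij}=-\partial_rU_j .$$

These identities follow by differentiating under the integral when $X^0$ is smooth, and by mollification in general. Set

$$X_i(z,t)=U_i(z,\sigma)+\sum_jA_{ij}(z,\sigma)\,\partial_{z_j}\sigma .$$

In $\operatorname{div}_zX$, the sums involving $\partial_rA_{ij}\,\partial_{z_i}\sigma\,\partial_{z_j}\sigma$ and $A_{ij}\,\partial_{z_i}\partial_{z_j}\sigma$ vanish by antisymmetry. The remaining terms cancel by the two identities.

For the bounds, fix $(z,t)$. Suppose that $\|X^0-v\|\le\beta$ on the ball of radius $\sigma(z,t)$ around $z$, for a constant vector $v$. Since $\mu$ is even, $v$ contributes $v$ to $U$ and $0$ to $A$. Placing derivatives on the convolution kernels gives $|D^j(U-v)|+|D^jA|\le C\beta\sigma^{-j}$ at $(z,\sigma)$. By the chain rule,

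$$|D^j(X-v)|\le C\beta\sigma^{-j}\quad\text{at }(z,t),\qquad0\le j\le4.$$

Taking $v=0$ and $\beta=C$ gives $\|X\|\le C$. By Lemma 2 and Lipschitz continuity of $b$, we may also take $v=-b(z)$ and $\beta=CK\sigma$. This gives the other bounds. ∎

The next lemma makes one component of the field vanish identically near $S$.

**Lemma 4** (Hiding a link). *Let $m\ge1$, $0<\eta\le m^{-2}$, $0<\tau_0\le\eta/8$, and $1\le|S|\le N\le(\eta m^2)^{1-M}$. There exist $\tau\in[\tau_0100^{-1-N/m},\tau_0]$ and smooth fields $V^0,\dots,V^M:\mathbb R^M\times\mathbb R\to\mathbb R^M$ with these properties.*

1. *Each field is divergence-free in $z$ and vanishes for $|t|\ge\eta/4$.*
2. *For each $i\ge1$, $\ t\,b_i+V^0_i+V^i_i=0$ in a neighborhood of $S\times\{0\}$.*
3. *$|D^jV^0|\le C\eta^{1-j}$ for $0\le j\le2$, and $|D^3V^0|\le C/(\eta\tau)$.*
4. *$|D^jV^i|\le C\tau^{2-j}/\eta$ for $i\ge1$ and $0\le j\le3$.*

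**Proof.** *Choice of scale.* Choose nested sets $S_0\subset S_1\subset\cdots\subset S$, where $S_l$ is maximal with pairwise distances at least $\tau_0100^{-l}$. Since $|S|\le N$, some $l\le N/m$ has $|S_{l+1}\setminus S_l|\le m$. Put $\tau=\tau_0100^{-l-1}$. By maximality, every point of $S$ is within $\tau$ of $S_{l+1}$.

Join two points of $S_{l+1}$ if their distance is at most $10\tau$. Points of $S_l$ are at least $100\tau$ apart, so no two of them are adjacent or share a neighbor. Each connected component $\mathcal K$ therefore has at most $2m$ points and diameter at most $20m\tau$.

Mollify the indicator of the $3\tau$-neighborhood of $\mathcal K$ at scale $\tau/2$. The result $\psi_{\mathcal K}$ equals $1$ on the $2\tau$-neighborhood, is supported in the $4\tau$-neighborhood, and satisfies $|D^j\psi_{\mathcal K}|\le C\tau^{-j}$ for $j\le4$. Different components have disjoint supports.

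*The field $V^0$.* Take $X$ from Lemma 3 with $K=1/(\eta m^2)$, and set $V^0=t\,\zeta(4t/\eta)X$. Property 1 for $V^0$ is immediate. Property 3 follows from the product rule, using $K\le1/\eta$, $|t|\le\Delta$ and $\tau\le\Delta$.

*The fields $V^i$.* Put $R=t(b+X)$, which equals $tb+V^0$ for $|t|\le\eta/8$. Pick a point $z^{\mathcal K}$ in each component, and define

$$Z^i(z,t)=\zeta(t/\tau)\sum_{\mathcal K}\psi_{\mathcal K}(z)\int_{z^{\mathcal K}_{i'}}^{z_{i'}}R_i\big(z+(s-z_{i'})e_{i'},\,t\big)\,ds,$$

$$V^i=-(\partial_{z_{i'}}Z^i)\,e_i+(\partial_{z_i}Z^i)\,e_{i'} .$$

Property 1 holds because mixed partial derivatives commute and $\tau\le\eta/8$. Near each point of $S\times\{0\}$, the relevant cutoffs equal $1$, so $V^i_i=-R_i$. This is property 2.

On the support of the cutoffs, the segment of integration has length at most $Cm\tau$, and $\tau\le\Delta\le Cm\tau$ along it. There, Lemma 3 gives $|D^jR|\le CKm\tau^{2-j}$ for $0\le j\le4$. Hence $|D^jZ^i|\le CKm^2\tau^{3-j}=C\tau^{3-j}/\eta$. This gives property 4. ∎

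## Appendix D: Proof of Theorem 2

### D.1 The Instance

We choose a small constant $a\in(0,1]$ depending on $M$, and then choose $\epsilon_0$ small. In D.1–D.3, the constants $C$ do not depend on $a$. Set

$$\eta=\frac{M\epsilon}a,\quad T=\Big\lfloor\frac a{\eta^2}\Big\rfloor,\quad N=\Big\lfloor\min\Big\{\frac{\sqrt\kappa\log\rho}{72},\ (\kappa\eta)^{1-M}\Big\}\Big\rfloor,\quad\gamma=\frac a\kappa,\quad\nu=\frac\kappa{16}.$$

For small $\epsilon_0$, we have $\kappa\eta\le1$, $T\ge4$ and $N\ge1$. Define $\alpha>0$ by $\cosh\alpha=1+1/\nu$, and put

$$\ell_j=\frac{\cosh((j-\frac12)\alpha)}{\cosh(\alpha/2)},\qquad\Lambda=\sum_{j=1}^{N+1}\ell_j,\qquad\tau_0=\frac{\gamma\eta}{8\kappa\Lambda}.$$

Since $\alpha\le\sqrt{2/\nu}\le6/\sqrt\kappa$,

$$\Lambda\le(N+1)e^{N\alpha}\le\sqrt\kappa\,e^{7N/\sqrt\kappa}. \tag{5}$$

Write $\theta=(z,w,y)\in\mathbb R^M\times\mathbb R^{d_0}\times\mathbb R^{d_0}$, with $d_0=2T(N+1)$. The adversary will choose two orthonormal families in $\mathbb R^{d_0}$. The first is $u_1,\dots,u_T$. The second is $\xi_{k,j}$, for $2\le k\le T-1$ and $1\le j\le N+1$. For $p\in\mathbb R^{d_0}$, abbreviate

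$$w_k=\langle u_k,w\rangle,\quad x_k=\frac{w_k}\eta,\quad p_{k,j}=\langle\xi_{k,j},p\rangle,\quad s_k=\frac1\gamma\sum_{j=1}^{N+1}\ell_j\langle\xi_{k,j},y\rangle .$$

**Outer chain.** Let $h(w)=\eta^2f(x)$. By Fact 2,

$$|h|\le12a,\qquad|Dh|+|D^2h|\le C,\qquad|D^3h|\le C/\eta. \tag{6}$$

**Inner chains.** Define $H$ by $H(0)=H'(0)=0$ and $H''(t)=1-\zeta(t/\tau_0)$. It vanishes near $0$, and satisfies $|H'(t)-t|\le\tau_0$ and $|H'''|\le C/\tau_0$.

Let $\Gamma(s,t)=st\,[1-\zeta(16(s^2+t^2)/\eta^2)]$. It vanishes near the origin, equals $st$ for $|s|\ge\eta/4$, and satisfies $|D^2\Gamma|\le C$ and $|D^3\Gamma|\le C/\eta$. Set

$$W_i(w,p)=\|p\|^2+\sum_{k=2}^{T-1}\Big[i\gamma\,\Gamma(w_{k-1},p_{k,1})+\nu\sum_{j=1}^NH(p_{k,j}-p_{k,j+1})\Big],$$

$$Y_i(w,y)=\max_p\ \{\langle y,p\rangle-W_i(w,p)\}. \tag{7}$$

The factor $i$ in front of $\Gamma$ is what will separate the tasks.

**Corrections.** For each $2\le k\le T-1$, the adversary will choose a nonempty set of at most $N$ points of $\mathbb R^M$. Let $V^{k,0},\dots,V^{k,M}$ and $\tau_k$ be given by Lemma 4 for that set, with $m=\sqrt\kappa$. Define

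$$\pi_k(x)=\zeta\Big(\sum_{j>k}\big(1-\zeta(4x_j)\big)^2\Big),\qquad\chi_j(s,t)=\zeta\big(2(s/t-j)\big),$$

$$E^k(\theta)=\eta\,q(x_{k-1},x_k)\,\pi_k(x)\Big[V^{k,0}(z,w_k)+\sum_{j=1}^M\chi_j(s_k,w_{k-1})\,V^{k,j}(z,w_k)\Big],$$

with $\chi_j(s,0)=0$. The field $E^k$ is smooth, because $q$ vanishes for $|x_{k-1}|\le1/2$. It is divergence-free in $z$, because only the fields $V^{k,j}$ depend on $z$.

**Potentials and losses.** Let

$$\begin{aligned}P_i(\theta)={}&\tfrac18\big(\|z\|^2+z_{i'}^2-2z_iz_{i'}\big)+\tfrac14\|w\|^2+Y_i(w,y)\\&+a\Big[\int_0^{z_i}\big(\sqrt{1+t^2}-1\big)dt+h(w)\,b_i(z)+\sum_{k=2}^{T-1}E^k_i(\theta)\Big].\end{aligned}$$

Writing $P_i^*$ for the convex conjugate, set

$$\hat{\mathcal L}_i(\phi)=P_i^*(\phi)-\tfrac12\|\phi\|^2,\qquad\mathcal L_i(\phi)=\langle e_i,\phi\rangle .$$

The adversary builds this instance in stages. In a *partial instance*, the vectors not yet chosen are zero, and the terms $\Gamma$, $H$ and $E^k$ not yet inserted are omitted.

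### D.2 Regularity

**Lemma 5** (Valid training losses). *For small $a$ and $\epsilon_0$, every partial or complete instance has smooth potentials with $\kappa^{-1}I\preceq\nabla^2P_i\preceq I$. Its training losses are $C^\infty$ and satisfy parts 2 and 3 of Assumption 1, and $\phi_i=\nabla P_i$.*

**Proof.** *The term $Y_i$.* Write $W=W_i$, with subscripts for Hessian blocks. The $\Gamma$ terms act on mutually orthogonal planes, so their sum has Hessian of norm at most $C\gamma$. The $H$ terms have total Hessian between $0$ and $4\nu I$. For small $a$, it follows that

$$\tfrac32I\preceq W_{pp}\preceq\tfrac\kappa2I,\qquad\|W_{ww}\|+\|W_{wp}\|\le C\gamma,\qquad|D^3W|\le C\kappa/\tau_0 .$$

The maximizer in (7) is thus unique, smooth and $C$-Lipschitz in $(w,y)$. Implicit differentiation gives

$$\nabla^2Y_i=\begin{pmatrix}-W_{ww}+W_{wp}W_{pp}^{-1}W_{pw}&-W_{wp}W_{pp}^{-1}\\-W_{pp}^{-1}W_{pw}&W_{pp}^{-1}\end{pmatrix}.$$

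So $\nabla^2Y_i$ is within $Ca/\kappa$ of $\operatorname{diag}(0,W_{pp}^{-1})$, and $|D^3Y_i|\le C\kappa/\tau_0$.

*The corrections.* The field $E^k$ is supported in

$$\{|x_{k-1}|\ge\tfrac12\}\cap\{|x_j|\le\tfrac14\text{ for all }j\ge k\}.$$

These closed sets are disjoint for different $k$, so it suffices to bound one $E^k$.

The function $\pi_k$ is a fixed radial bump composed with a coordinatewise smooth map. Its derivatives are therefore bounded independently of $T$. As a function of $\theta$, the product $q\pi_k$ satisfies $|D^l(q\pi_k)|\le C\eta^{-l}$ for $l\le3$.

Each $\chi_j$ is smooth away from the origin and homogeneous of degree zero. The linear map $\theta\mapsto(s_k,w_{k-1})$ has norm at most $\Lambda/\gamma$. Where $|w_{k-1}|\ge\eta/2$, the $l$-th derivative of $\chi_j(s_k,w_{k-1})$ is thus at most $C(\Lambda/(\gamma\eta))^l\le C(\kappa\tau_k)^{-l}$.

Lemma 4 and the product rule now give $|D^2E^k|\le C$ and $|D^3E^k|\le C/\tau_k$. A derivative in $y$ must fall on some $\chi_j$. Every second derivative involving $y$ is therefore at most $C/\kappa$.

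*The Hessian of $P_i$.* The explicit quadratic in $(z,w)$ has Hessian eigenvalues in $[(3-\sqrt5)/8,(3+\sqrt5)/8]\subset[0.09,0.66]$. By (6) and the bounds above, $\nabla^2P_i$ is within $Ca/\kappa$ of a block-diagonal matrix whose blocks have these spectra:

- the $(z,w)$ block lies in $[0.09-Ca,\ 0.66+Ca]$;
- the $y$ block lies in $[2/\kappa,\ 2/3]$.

Since $\kappa\ge16$, a small $a$ gives $\kappa^{-1}I\preceq\nabla^2P_i\preceq I$.

Hence $P_i^*$ is $C^\infty$, with $I\preceq\nabla^2P_i^*\preceq\kappa I$. Up to a term independent of $\phi$, the inner objective is $P_i^*(\phi)-\langle\theta,\phi\rangle$. Its minimizer is $\nabla P_i(\theta)$.

*The Hessian constant.* The estimates above give $|D^3P_i|\le C\kappa\,100^{N/\sqrt\kappa}/\tau_0$, where $1/\tau_0=8\kappa^2\Lambda/(M\epsilon)$. Since $\nabla^2P_i^*=(\nabla^2P_i\circ\nabla P_i^*)^{-1}$, inequality (5) yields

$$|D^3\hat{\mathcal L}_i|\le\kappa^3\sup|D^3P_i|\le C\kappa^{13/2}\epsilon^{-1}e^{12N/\sqrt\kappa}\le C\epsilon^{-17/4}\rho^{1/6}\le\rho .$$

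The last two steps use $\kappa\le\epsilon^{-1/2}$, the definition of $N$, the bound $\rho^{5/6}\ge\epsilon^{-5}$, and small $\epsilon_0$. ∎

**Lemma 6** (The meta-objective). *For small $a$ and $\epsilon_0$, every complete instance satisfies Assumption 1, and $\|\nabla F(\theta)\|>\epsilon$ whenever $w_T=0$.*

**Proof.** Apply (2). The quadratic terms contribute $\frac1{4M}\sum_i(z_i-z_{i'})=0$, and the corrections have zero divergence. Thus

$$F(\theta)=\frac aM\Big[\sum_i\big(\sqrt{1+z_i^2}-1\big)+h(w)\operatorname{div}b(z)\Big].$$

By (6), $F$ is $Ca$-smooth and $F(0)-\inf F\le Ca$. Near the origin, $W_i=\|p\|^2$ and all $E^k$ vanish, so $\phi_i(0)=a\,h(0)e_i/M$. Together with Lemma 5, this verifies Assumption 1 for small $a$.

Suppose $w_T=0$. If $\|z\|\le1$, then $\operatorname{div}b=1$, and Fact 2 gives $\|\nabla_wF\|>a\eta/M=\epsilon$. If $\|z\|>1$, then

$$\|\nabla_zF\|\ge\frac aM\Big(\frac{\|z\|}{\sqrt{1+\|z\|^2}}-Ca\Big)\ge\frac a{2M}>\epsilon. \qquad∎$$

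### D.3 The Adversary

Fix a deterministic algorithm that makes at most $(T-2)N$ queries. By padding, assume it makes exactly that many.

Start with an arbitrary unit vector $u_1$ and no inserted terms. Call a unit vector *fresh* if it is orthogonal to all previously chosen $\xi$'s and to the $y$-blocks of all queries received so far. The choice of $d_0$ leaves room for every vector selected below.

For $k=2,\dots,T-1$, phase $k$ has three steps.

**(a)** Choose a fresh $\xi_{k,1}$. Insert the $\Gamma$ term with index $k$ into every $W_i$.

**(b)** For $j=1,\dots,N$, receive the next query $(i,\phi)$. Then choose a fresh $\xi_{k,j+1}$, and insert $\nu H(p_{k,j}-p_{k,j+1})$ for every task. Answer using the current partial instance. Store the *record* $(i,\theta,p)$, where $\nabla P_i(\theta)=\phi$ and $p$ is the maximizer in (7) at $\theta$.

**(c)** Choose a unit vector $u_k$ orthogonal to the earlier $u$'s and to the $w$-blocks of all records. Insert $E^k$, built from the $z$-blocks of the records of this phase.

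After the last phase, choose a unit vector $u_T$ orthogonal to the earlier $u$'s, to the $w$-blocks of all records, and to the $w$-block of the algorithm's output.

**Lemma 7** (Consistency). *Once a record $(i,\theta,p)$ is stored, every later step leaves $W_i$ unchanged near $(w,p)$ and leaves $P_i$ unchanged near $\theta$.*

**Proof.** When a record is made in phase $k$, the $y$-block of its query equals $p+a\sum_{k'<k}\nabla_yE_i^{k'}(\theta)$. The sum lies in the span of the $\xi$'s of earlier phases. By freshness,

$$p\text{ is orthogonal to every }\xi\text{ chosen after its query was received.} \tag{8}$$

We proceed by induction over the steps.

*Steps (a) and (b).* In step (a), every existing record has $w_{k-1}=0$ by the preceding step (c), and $p_{k,1}=0$ by (8). The new $\Gamma$ term therefore vanishes nearby. In step (b), every existing record has $p_{k,j}=p_{k,j+1}=0$ by (8), so the new $H$ term vanishes nearby.

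In both cases $W_i$ is unchanged near $(w,p)$. The maximizer in (7) is continuous and is characterized by $y=\nabla_pW_i$. Hence $Y_i$, and with it $P_i$, is unchanged near the record.

*Step (c).* The functions $W_i$ do not yet involve $u_k$, so they do not change. Every record has $x_k=0$. Near such a point the earlier corrections do not change, since $1-\zeta(4x_k)=0$ for $|x_k|\le1/8$. Also $\pi_k=1$ at this stage. By (3), the change in $P_i$ near the record is

$$a\eta\,q(x_{k-1},x_k)\Big[w_kb_i(z)+V_i^{k,0}(z,w_k)+\sum_j\chi_j(s_k,w_{k-1})V_i^{k,j}(z,w_k)\Big]. \tag{9}$$

If the record has $|x_{k-1}|<1/2$, then $q$ vanishes nearby, and so does (9). This covers all records of earlier phases.

It remains to treat a record of phase $k$ with $|w_{k-1}|\ge\eta/2$. By induction, it still satisfies $y=\nabla_pW_i(w,p)$. Let $B$ be $2I$ plus $\nu$ times the Laplacian of the path on $N+1$ vertices, and let $\mathbf p=(p_{k,1},\dots,p_{k,N+1})$. Since $|H'(t)-t|\le\tau_0$,

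$$\big|\langle\xi_{k,j},y\rangle-(B\mathbf p)_j-\mathbf 1_{j=1}\,i\gamma w_{k-1}\big|\le2\nu\tau_0\qquad(1\le j\le N+1).$$

The formula for $\ell_j$ gives $\ell_0=\ell_1=1$ and $\ell_{j-1}+\ell_{j+1}=2(1+1/\nu)\ell_j$. Hence $(B\ell)_j=0$ for $j\le N$. Also $p_{k,N+1}=0$ by (8). Since $B$ is symmetric, $\langle\ell,B\mathbf p\rangle=0$. Summing the last display with weights $\ell_j/\gamma$, we obtain

$$|s_k-i\,w_{k-1}|\le\frac{2\nu\tau_0\Lambda}\gamma=\frac\eta{64},\qquad\text{so}\qquad\Big|\frac{s_k}{w_{k-1}}-i\Big|\le\frac1{32}.$$

Near the record, therefore, $\chi_i=1$ and $\chi_j=0$ for $j\ne i$. The bracket in (9) becomes $w_kb_i+V_i^{k,0}+V_i^{k,i}$, which vanishes nearby by property 2 of Lemma 4.

*The choice of $u_T$.* The functions $W_i$ do not involve $u_T$. Every record has $x_{T-1}=x_T=0$. Near it, the cutoffs $\pi_k$ do not change, and neither does $h$, by (3). ∎

### D.4 Completing the Proof

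By Lemma 5, $\nabla P_i$ is a diffeomorphism at every stage, and

$$P_i^*(\nabla P_i(\theta))=\langle\theta,\nabla P_i(\theta)\rangle-P_i(\theta).$$

The germ of $P_i$ at a recorded point thus determines the germ of $\hat{\mathcal L}_i$ at the corresponding query. The test losses never change. By Lemma 7, every answer given by the adversary is correct for the complete instance.

On that instance, the algorithm therefore makes the same queries and returns the same output, which has $w_T=0$. By Lemma 6, the instance satisfies Assumption 1 and the output has $\|\nabla F\|>\epsilon$. Since $a$ depends only on $M$,

$$Q_M(\epsilon,\kappa,\rho)>(T-2)N\ge\frac c{\epsilon^2}\min\big\{\sqrt\kappa\log\rho,\ (\kappa\epsilon)^{1-M}\big\}.$$

The dimension is $M+4T(N+1)$, which is at most $C$ times this bound. ∎
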